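# A short proof of the Zhang–Shell running-time bound for zipped clique cover

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much machinery does it take to bound the cost of covering a graph by cliques under zipper constraints? In their study of combinatorial filter reduction, Zhang and Shell state a fixed-parameter bound for this problem, with each constraint linking two edges. We prove their bound, for all such instances, by exhaustive search. Suppose the graph has clique number $\beta$ and clique cover number $m$, and that $t$ constraint targets join vertices with incomparable neighborhoods. Then an optimal solution uses at most $m+t$ cliques, and there are at most $(m+1)^\beta$ cliques to choose from. Each fact takes a few lines to prove. The resulting bound is sharper than the original and does not involve the height or width of the constraints.

## 1 Introduction

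A combinatorial filter is a finite-state device that turns a robot's observations into outputs. To shrink a filter, one groups its states into cliques of a compatibility graph. The groups cannot be chosen independently, because merging two states may force their successors to be merged as well. These implications are called *zipper constraints*, and the covering problem they define is our subject.

### 1.1 Related Work

O'Kane and Shell [2] proved that filter minimization is NP-hard, and Saberifar et al. [4] studied special cases and parameterizations. Zhang and Shell [7] recast it as constrained clique covering. That formulation has a classical counterpart in the closed covers of Paull and Unger [3], where searching among compatible sets and using maximal ones already appear.

The closest work is [9], whose main result (Theorem 23 and Corollary 24) is a fixed-parameter tractable (FPT) algorithm for the covering problem. It enumerates prescriptions of merged pairs, extends each across a boundary, and builds an augmented graph. It covers that graph using an algorithm of Ullah [5], transports the cover back, and repairs it. We know of no other proof of the bound.

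Both of our lemmas have antecedents. Lemma 3 adapts the neighborhood argument of [8, Lemma 20], which treats the case $t=0$. Lemma 4 combines Zykov's clique bound [10] (see also [6, Proposition 9]) with a vertex count like that in [5, Rule 3.6]. We prove it in full, following the method of Erdős's proof of Turán's theorem [1].

### 1.2 Contributions

Our contribution is the observation that these two lemmas suffice. For constraints between edges, as in [9], exhaustive search finds an optimal cover of an $n$-vertex graph in time

$$2^{\beta(m+t)\log(m+t)}\,n^{O(1)}.$$

This is within the bound of [9] on every instance. The proof, in Sections 3–5, uses no prescriptions, auxiliary graphs, or external algorithms.

Section 6 is not needed for the proof, but it explains two points of scope. First, we obtain the bound with a different algorithm. Some change is necessary, since Algorithm 2 of [9] can return an infeasible cover. Second, constraints between edges do not capture filter minimization exactly. For filter minimization itself, the same search is FPT in $\beta$ and $m$, but with the different factor $(m+1)^{\beta^2m}$.

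## 2 Preliminaries

Let $G=(V,E)$ be a simple graph with $n\ge1$ vertices. We regard edges as two-element cliques. A family of cliques *covers* a vertex, or a set of vertices, if one of its members contains it. A *clique cover* is a family that covers every vertex. Write $\beta$ for the size of a largest clique and $m$ for the size of a smallest clique cover. Logarithms are to base two.

A *zipper constraint* is an ordered pair $(U;W)$ of edges, with *source* $U$ and *target* $W$. Given a set $\mathcal Z$ of constraints, a clique cover is *zipped* if, for every $(U;W)\in\mathcal Z$, it covers $W$ whenever it covers $U$.

> **Problem: Minimum Zipped Clique Cover** (MZCC$(G,\mathcal Z)$) [9]
>
> *Input:* A graph $G=(V,E)$ and a set $\mathcal Z\subseteq E\times E$.
>
> *Output:* A zipped cover with as few cliques as possible.

Since $|\mathcal Z|\le n^4$, the input has size polynomial in $n$.

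**Definition 1 (comparable neighborhoods [8, 9]).** Let $\mathcal N(v)$ consist of $v$ and its neighbors. A pair $\{u,w\}$ has *comparable neighborhoods* if one of $\mathcal N(u)$ and $\mathcal N(w)$ contains the other.

Let $T$ be the set of targets that do not have comparable neighborhoods, and put $t=|T|$. Our argument uses only $\beta$, $m$ and $t$. The next definition is needed just to state the bound of [9].

**Definition 2 (parameters of [9]).** View $\mathcal Z$ as a directed graph on the set $Z^2$ of all sources and targets. Let $\ell$ and $\omega$ be the height and width of the reachability order on its strongly connected components. Let $D\subseteq Z^2$ be any set containing every pair of $Z^2$ that lacks comparable neighborhoods. Let $d$ count the pairs that lie in $D$, can reach $D$, or can be reached from $D$. Put

$$f(\beta,m,\ell,\omega,d)=(2+\ell)^{\omega}\,2^{(\beta+d)(m+d)\log(m+d)}.$$

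Every choice of $D$ contains $T$, so $t\le d$.

## 3 Constraints and maximal cliques

A cover that covers every target satisfies every constraint. Maximal cliques do most of this at no extra cost.

**Lemma 3 (Small zipped covers).** If $\mathbb M$ is a clique cover whose members are maximal cliques, then $\mathbb M\cup T$ is a zipped cover. In particular, some zipped cover has at most $m+t$ cliques.

*Proof.* Let $\{u,w\}$ be a target outside $T$, say with $\mathcal N(u)\subseteq\mathcal N(w)$. Choose $K\in\mathbb M$ containing $u$. Then $K\subseteq\mathcal N(u)\subseteq\mathcal N(w)$, so $K\cup\{w\}$ is a clique, and maximality gives $w\in K$. Hence $\mathbb M\cup T$ covers every target and is zipped. For the second claim, obtain $\mathbb M$ by enlarging each member of a smallest clique cover to a maximal clique. ∎

## 4 Counting cliques

Having bounded the number of cliques in a solution, we now bound the number of candidates.

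**Lemma 4 (Few cliques).** We have $n\le\beta m$, and $G$ has at most $(m+1)^\beta$ cliques, including the empty one.

*Proof.* The vertices are covered by $m$ sets of size at most $\beta$, so $n\le\beta m$.

For $S\subseteq V$, let $q(S)$ count the cliques contained in $S$. If $S\ne\varnothing$, choose a vertex $v\in S$ lying in the most such cliques, and let $S'=(S\cap\mathcal N(v))\setminus\{v\}$. Exactly $q(S')$ of these cliques contain $v$, so each vertex of $S$ lies in at most $q(S')$ of them. Every clique in $S$ either lies in $S'$ or contains a vertex of $S\setminus S'$. Therefore

$$q(S)\le\bigl(1+|S\setminus S'|\bigr)\,q(S').$$

Start from $S=V$ and repeat until the set is empty, where $q(\varnothing)=1$. The chosen vertices form a clique, so there are at most $\beta$ steps. Let $n_i$ be the number of vertices discarded at step $i$, with $n_i=0$ after the last step. The $n_i$ sum to $n$, and the arithmetic–geometric mean inequality gives

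$$q(V)\le\prod_{i=1}^{\beta}(1+n_i)\le\Bigl(1+\frac n\beta\Bigr)^{\beta}\le(m+1)^\beta.\qquad∎$$

## 5 Main result: FPT algorithm

The algorithm tries covers in order of size. It does not need to know $\beta$ or $m$.

> **Algorithm 1.** Solve MZCC$(G,\mathcal Z)$
>
> 1. Compute $T$.
> 2. If $T=\varnothing$: for $k=1,2,\dots$, try every map $V\to\{1,\dots,k\}$ until one partitions $V$ into cliques. Greedily enlarge these to maximal cliques and return them.
> 3. If $T\neq\varnothing$: list all cliques of $G$. For $k=1,2,\dots$, try every $k$-tuple of cliques, and return the first whose members form a zipped cover.

**Theorem 5 (Correctness and running time).** Algorithm 1 solves MZCC$(G,\mathcal Z)$. It takes time $m^{\beta m}n^{O(1)}$ if $t=0$, and time $(m+1)^{\beta(m+t)}n^{O(1)}$ if $t\ge1$.

*Proof.* Suppose $t=0$. Step 2 stops at $k=m$, having tried at most $m^n\le m^{\beta m}$ maps for each $k$. Its output is zipped by Lemma 3. It is optimal because no clique cover has fewer than $m$ members.

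Suppose $t\ge1$. Step 3 is exhaustive in increasing order of size, so its output is optimal. By Lemma 3 it stops at some $k\le m+t$. By Lemma 4 it tries at most $(m+1)^{\beta(m+t)}$ tuples for each $k$. Listing the cliques takes polynomial time per clique: order the vertices, start from the empty clique, and extend each clique only by vertices later than all its members.

In both cases $k\le m+t\le n^2$. Computing $T$, testing a candidate, and enlarging cliques each take polynomial time. ∎

**Corollary 6 (The bound of [9]).** For every choice of $D$ in Definition 2, Algorithm 1 solves MZCC$(G,\mathcal Z)$ in time $f(\beta,m,\ell,\omega,d)\,n^{O(1)}$.

*Proof.* In either case of Theorem 5, the factor multiplying $n^{O(1)}$ is at most $(m+t)^{\beta(m+t)}$. Since $t\le d$,

$$(m+t)^{\beta(m+t)}\le(m+d)^{(\beta+d)(m+d)}\le f(\beta,m,\ell,\omega,d).\qquad∎$$

## 6 Connecting covers, repair, and filters

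The proof is complete. We turn to the two points of scope raised in Section 1.2.

### 6.1 Repairing covers

Lemma 3 enlarges cliques only in a cover that ends up covering every target, where enlargement can do no harm. In [9], cliques are enlarged after some pairs have been forbidden. Adding a vertex may then cover a forbidden pair, a possibility missed in [9, Lemma 19]. Below, $uv$ abbreviates $\{u,v\}$.

**Example 7.** Let $G$ have two components. One is a triangle $u,w,x$ with a leaf $z$ attached to $w$. The other is a path $p_1,p_2,p_3$ with a leaf $p_i'$ attached to each $p_i$. The constraints are

$$(ux;uw),\quad(wx;p_1p_2),\quad(p_1p_2;p_2p_3),\quad(p_2p_3;p_1p_2).$$

The components need at least two and three cliques, respectively. A zipped cover that covers $p_1p_2$ also covers $p_2p_3$, and so has at least $2+5=7$ members. Any other zipped cover leaves $wx$ uncovered. The only way to do that with two cliques in the first component is $\{ux,wz\}$, which violates the first constraint. The optimum is therefore $6$, attained by $uw$, $\{x\}$, $\{z\}$ and the three edges $p_ip_i'$.

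Now run Algorithm 2 of [9] with its smallest permitted domain, $D=\{p_1p_2,p_2p_3\}$. There are two downstream-enabled prescriptions. Turning both pairs on gives at least $7$ cliques. Turning both off deletes them and the upstream edge $wx$. The unique smallest cover of the remaining graph consists of $ux$, $wz$ and the edges $p_ip_i'$. Repair then adds $w$ to $ux$, since $\mathcal N(u)\subsetneq\mathcal N(w)$. The algorithm returns these $5$ cliques, which violate the second constraint.

The example does not affect the choice $D=Z^2$, for which no repair occurs. Corollary 6 shows that the stated running time is attainable for every permitted $D$.

### 6.2 Minimizing filters

A *filter* $\mathscr F$ has finitely many states, an initial state, an output at each state, and a partial transition function on states and observations. We assume every state is reachable. A *minimizer* is a filter with fewest states that traces every observation sequence traced by $\mathscr F$ and gives the same outputs. Two states are *compatible* if their outputs agree on every sequence, including the empty one, that can be traced from both. This relation defines the compatibility graph $G_{\mathscr F}$.

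A clique cover of $G_{\mathscr F}$ is *closed* if, for each member $K$ and observation $y$, it covers the set of all $y$-successors of states in $K$. The size of a smallest closed cover equals the number of states of a minimizer, and such a cover yields a minimizer in polynomial time [7, Definition 19 and Theorem 24].

The constraints in [9] ask only that those successors be covered two at a time. This is a weaker requirement.

**Example 8.** Take states $r,s_0,s_1$ and $a_i,b_i,e_i$ for $i=1,2,3$. Use five distinct outputs: one each for $r$, $s_0$ and $s_1$, one for all the $a_i$, and one for all the $b_i$ and $e_i$. The initial state $r$ reaches each $a_i$ and $e_i$ by an observation used nowhere else. The other transitions are

$$a_i\xrightarrow{y}b_i,\qquad b_i\xrightarrow{z_i}s_0,\qquad e_i\xrightarrow{z_i}s_1,\qquad e_i\xrightarrow{z_j}s_0\quad(j\ne i).$$

The pairwise constraints are $(a_ia_j;b_ib_j)$ for $i\neq j$. Seven cliques satisfy them: $\{r\}$, $\{s_0\}$, $\{s_1\}$, $\{a_1,a_2,a_3\}$, and the three sets $\{e_i\}\cup\{b_j:j\ne i\}$.

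The seven states $r,s_0,s_1,a_1,e_1,e_2,e_3$ are pairwise incompatible. In a cover of size seven, each member therefore contains exactly one of them, which forces all the $a_i$ into one member. Closure would then require a member containing $b_1,b_2,b_3$, but none of the seven states is compatible with all three. So a minimizer has at least eight states.

Exhaustive search is easily adapted, since it can test closure directly.

**Proposition 9.** Let $\beta$ and $m$ be the clique number and clique cover number of $G_{\mathscr F}$. A minimizer of $\mathscr F$ can be found in time $(m+1)^{\beta k^\star}|\mathscr F|^{O(1)}$, where $k^\star\le\beta m$ is its number of states.

*Proof.* Compute $G_{\mathscr F}$ in polynomial time by a reachability search on pairs of states. Run the search of step 3 with "closed" in place of "zipped". It stops at $k=k^\star\le n\le\beta m$, and Lemma 4 bounds the number of tuples for each $k$ by $(m+1)^{\beta k^\star}$. ∎

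## 7 Conclusion and outlook

The bound of [9] for zipped clique cover holds because its parameters limit both the size of a solution and the number of available cliques. The order structure of the constraints plays no part. Indeed, since $n\le\beta m$, fixing $\beta$ and $m$ already bounds the size of the graph. It would be more informative to find useful parameters that leave that size unbounded, and the height and width of the constraints may yet matter there.

## References

1. P. Erdős. On the graph theorem of Turán (in Hungarian). *Matematikai Lapok* 21:249–251, 1970.
2. J. M. O'Kane and D. A. Shell. Concise planning and filtering: hardness and algorithms. *IEEE Transactions on Automation Science and Engineering* 14(4), 2017.
3. M. C. Paull and S. H. Unger. Minimizing the number of states in incompletely specified sequential switching functions. *IRE Transactions on Electronic Computers* EC-8:356–367, 1959.
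4. F. Z. Saberifar, A. Mohades, M. Razzazi, and J. M. O'Kane. Combinatorial filter reduction: special cases, approximation, and fixed-parameter tractability. *Journal of Computer and System Sciences* 85, 2017.
5. A. Ullah. Computing clique cover with structural parameterization. arXiv:2208.12438, 2022.
6. D. R. Wood. On the maximum number of cliques in a graph. *Graphs and Combinatorics* 23:337–352, 2007. arXiv:math/0602191.
7. Y. Zhang and D. A. Shell. Cover combinatorial filters and their minimization problem. *WAFR*, 2020. Extended version: arXiv:2002.07153.
8. Y. Zhang and D. A. Shell. A general class of combinatorial filters that can be minimized efficiently. *ICRA*, 2023. arXiv:2209.04567.
9. Y. Zhang and D. A. Shell. A fixed-parameter tractable algorithm for combinatorial filter reduction. *WAFR*, 2024. arXiv:2309.06664.
10. A. A. Zykov. On some properties of linear complexes (in Russian). *Matematicheskii Sbornik* 24(66):163–188, 1949.

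Statement numbers in citations refer to the arXiv versions.
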